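# Short proofs of the characterization of (c, γ)-neighborhoods and of the smallest distribution of |X − Y| under a symmetric unimodal model

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $0\le\gamma<1$ and $1-\gamma\le c<\infty$, the $(c,\gamma)$-neighborhood of a probability $F_0$ consists of the probabilities $F$ with $F(B)\le cF_0(B)+\gamma$ for every event $B$. Ando and Kimura described its members explicitly. When $F_0$ has an even unimodal density on the line, they also found the member under which the distance between two i.i.d. observations is stochastically smallest. Both theorems are reproved here in full. The first follows from a standard rescaling of the common part of $F$ and $cF_0$. The second is reduced to two elementary estimates by cutting the dominated part of $F$ at a single point. No rearrangement inequality or approximation is used.

**AMS subject classifications:** Primary 62F35; Secondary 60E15, 28A12

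**Keywords:** Special capacity, Contamination neighborhood, Stochastic order, Absolute difference, Implosion bias

## 1. Introduction

The worst-case behavior of a robust procedure is computed over a neighborhood of the model, so one needs to know what the members of that neighborhood look like and which of them are extreme. The classical choices are the contamination neighborhood of Huber (1964) and the total variation ball, which Rieder (1977) combined in one family. Ando and Kimura (2002) enlarged this family to the $(c,\gamma)$-neighborhoods.

Their paper has two main structural results. Theorem 2.1 says that a member of the neighborhood is obtained by deleting mass from $cF_0$ and adding arbitrary contamination of mass $\gamma$. Theorem 2.2 assumes that $F_0$ has an even unimodal density. It says that $|X-Y|$ is stochastically smallest when the deleted mass comes from the tails and the contamination sits at the origin. This determines the implosion bias of the scale estimate Q of Rousseeuw and Croux (1993). Later, Kimura (2007) studied extreme distributions of $|X-Y|$ in a related class, and Kakiuchi and Kimura (2011) characterized a neighborhood with three parameters.

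Most of the work lies in an inequality behind Theorem 2.2, for which I know two earlier routes. Ando and Kimura compare all the level sets of two window functions. They distinguish three ranges of the window length and write out the first, which needs an area computation, a comparison of slopes and three ranges of the level. Alternatively, one can apply the rearrangement inequality of Riesz (1930) and then the bathtub principle twice. This is brief only if Riesz's inequality is taken for granted. Its usual proof reduces functions to sets, approximates the sets by finite unions of intervals and slides the intervals together (Lieb and Loss, 2001, Chapter 3).

This note has two aims: (1) to obtain the characterization by one construction that covers all $c$ and $\gamma$, and (2) to prove the inequality directly, with a single cut. The construction in (1) is an adaptation of a known one. The contribution is the argument in (2).

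Section 2 contains the two theorems, under their original numbers and with no added assumption. Section 3 recovers the implosion bias of Q for an even unimodal model. Section 4 proves the one lemma that is needed and the result of Section 3.

## 2. The characterization and the smallest distribution

Let $(\mathcal X,\mathcal B)$ be a measurable space and $\mathcal M$ the set of probability measures on it. For measures $H$ and $G$, write $H\le G$ if $H(B)\le G(B)$ for all $B\in\mathcal B$. Fix $F_0\in\mathcal M$, $0\le\gamma<1$ and $1-\gamma\le c<\infty$, and put $\lambda=(c+\gamma-1)/c$. The neighborhood is

$$
\mathcal P_{F_0}(c,\gamma)=\{F\in\mathcal M:\ F(B)\le cF_0(B)+\gamma\ \text{ for all }B\in\mathcal B\}. \tag{2.1}
$$

The original definition also requires $F(B)\ge cF_0(B)-(c+\gamma-1)$, which is the inequality in (2.1) for $B^c$. Let $\mathcal W_{F_0,\lambda}$ be the set of measures $W\le F_0$ of total mass $\lambda$.

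**Theorem 2.1** (Ando and Kimura) *For $c$ and $\gamma$ as above,*

$$
\mathcal P_{F_0}(c,\gamma)=\{c(F_0-W)+\gamma K:\ W\in\mathcal W_{F_0,\lambda},\ K\in\mathcal M\}.
$$

**Proof.** A measure $c(F_0-W)+\gamma K$ has mass $c(1-\lambda)+\gamma=1$ and satisfies the inequality in (2.1).

Conversely, let $F\in\mathcal P_{F_0}(c,\gamma)$, and let $A$ be the positive set in a Hahn decomposition of $F-cF_0$. The measure $L(B)=cF_0(B\cap A)+F(B\cap A^c)$ lies below both $F$ and $cF_0$, and

$$
L(\mathcal X)=1-\{F(A)-cF_0(A)\}\ge1-\gamma>0 .
$$

So $H=(1-\gamma)L/L(\mathcal X)$ also lies below both, and it has mass $1-\gamma$. Hence $W=F_0-H/c$ belongs to $\mathcal W_{F_0,\lambda}$. The remainder $F-H$ is a measure of mass $\gamma$, so it equals $\gamma K$ for some $K\in\mathcal M$. □

**Remark 2.1** Taking the common part of two measures is a standard device. See Álvarez-Esteban et al. (2012, Proposition 2) for total variation, and Steinke (2022, Section 4.3) for a two-sided version of (2.1) with $c\ge1$. Here it replaces the auxiliary functions and case distinctions of the original proof.

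From now on $\mathcal X=R$. An even density is called unimodal if it is nonincreasing on $(0,\infty)$. It need not be bounded, continuous or positive. For $t\ge0$ let

$$
D_t=\{(x,y):|x-y|\le t\}.
$$

**Lemma 2.1** *Let $G$ be a finite measure with an even unimodal density. Let $\hat H$ be its restriction to $[-a,a]$, where $0<a\le\infty$, and put $m=\hat H(R)$. If $H\le G$ and $H(R)\le m$, then for every $t\ge0$*

(i) $H[y-t,y+t]\le\hat H[-t,t]$ *for all $y\in R$,*

(ii) $(H\times H)(D_t)\le(\hat H\times\hat H)(D_t)$.

Suppose that $F_0$ has an even unimodal density. Choose $a>0$ with $F_0(a,\infty)=\lambda/2$, taking $a=\infty$ if $\lambda=0$. Let $\hat W$ be the restriction of $F_0$ to the complement of $[-a,a]$, and set

$$
\hat F=c(F_0-\hat W)+\gamma\Delta_0, \tag{2.2}
$$

where $\Delta_0$ is the unit mass at $0$.

**Theorem 2.2** (Ando and Kimura) *Let $F_0$ have an even unimodal density, and let $X$ and $Y$ be independent with common distribution $F$. For every $t\ge0$,*

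$$
\sup_{F\in\mathcal P_{F_0}(c,\gamma)}P_{F\times F}(|X-Y|\le t)=P_{\hat F\times\hat F}(|X-Y|\le t).
$$

**Proof.** By Theorem 2.1, $\hat F$ is in the neighborhood, and every member has the form $F=H+\gamma K$ with $H\le cF_0$ and $H(R)=1-\gamma$. Apply Lemma 2.1 with $G=cF_0$. Then $\hat H=c(F_0-\hat W)$ and $m=1-\gamma$. Expanding the product, as Ando and Kimura do, gives

$$
\begin{aligned}
(F\times F)(D_t)&=(H\times H)(D_t)+2\gamma\int H[y-t,y+t]\,K(dy)+\gamma^2(K\times K)(D_t)\\
&\le(\hat H\times\hat H)(D_t)+2\gamma\,\hat H[-t,t]+\gamma^2\\
&=(\hat F\times\hat F)(D_t). \qquad\square
\end{aligned}
$$

## 3. The implosion bias of Q

For a normalizing constant $\kappa>0$, the functional Q and its implosion bias are

$$
\mathrm Q(F)=\kappa\inf\{t\ge0:(F\times F)(D_t)\ge1/4\},\qquad
B^-_{\mathrm Q}(c,\gamma)=\inf_{F\in\mathcal P_{F_0}(c,\gamma)}\mathrm Q(F).
$$

Theorem 2.2 gives Theorem 4.3 of Ando and Kimura (2002) in the following form.

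**Theorem 3.1** *If $F_0$ has an even unimodal density, then $B^-_{\mathrm Q}(c,\gamma)=\mathrm Q(\hat F)$. This value is $0$ for $\gamma\ge1/2$. For $\gamma<1/2$ it is $\kappa t_0$, where $t_0>0$ is the smallest solution of $(\hat F\times\hat F)(D_t)=1/4$.*

## 4. Proofs

**Proof of Lemma 2.1.** Let $g$ be the density of $G$. For $r\ge0$, the function $z\mapsto G[z-r,z+r]$ is even and absolutely continuous. Its derivative is $g(z+r)-g(z-r)\le0$ for almost every $z>0$, since $|z+r|\ge|z-r|$. Therefore

$$
G[z-r,z+r]\ \text{ is a nonincreasing function of }|z|. \tag{4.1}
$$

In particular $H[y-t,y+t]\le\min\{m,\,G[-t,t]\}=\hat H[-t,t]$, which is (i).

Assertion (ii) is immediate if $a=\infty$, when $H\le\hat H$, or if $t\ge2a$, when its right side is $m^2$. Otherwise put

$$
w(x)=G[x,x+t],\qquad I=[-a,\,a-t],\qquad \tau=G[a-t,\,a].
$$

Then $G(I)=m-\tau$. Since $I=\{x:|x+t/2|\le a-t/2\}$ and $w(a-t)=\tau$, (4.1) shows that $w\ge\tau$ on $I$ and $w\le\tau$ outside $I$.

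The measure $H$ has no atoms and has mass at most $m$. We can therefore cut it at a point $b\in[-\infty,\infty]$ such that

$$
H(-\infty,b]\le m-\tau,\qquad H(b,\infty)\le\tau .
$$

Count each pair in $D_t$ by its left point $x$. For $x\le b$ use $H(x,x+t]\le w(x)$. The pairs $b<x<y$ have total mass $\frac12H(b,\infty)^2$ by symmetry. Thus

$$
\tfrac12(H\times H)(D_t)=\int H(x,x+t]\,H(dx)\le\int_{x\le b}w\,dH+\frac{\tau^2}2 . \tag{4.2}
$$

From $w\le\tau+(w-\tau)_+$ and $H\le G$ we get

$$
\int_{x\le b}w\,dH\le\tau(m-\tau)+\int(w-\tau)_+\,dG=\int_Iw\,dG . \tag{4.3}
$$

For $\hat H$ the same count is exact. Indeed, $\hat H(x,x+t]=w(x)$ for $x\in I$, and the remaining mass $\tau$ lies in $(a-t,a]$, where any two points are within distance $t$. Hence

$$
\tfrac12(\hat H\times\hat H)(D_t)=\int_Iw\,dG+\frac{\tau^2}2 .
$$

Together with (4.2) and (4.3), this proves (ii). □

**Remark 4.1** Step (4.3) is the familiar Neyman–Pearson, or bathtub, argument (Lieb and Loss, 2001, Theorem 1.14). Removing an end piece of prescribed mass is an idea from the theory of Riesz's inequality; see Riesz (1930), Burchard (1996) and Christ (2013). The number $\tau$ also occurs in Ando and Kimura's proof, where it separates two ranges of levels. Using it as a mass to be cut off is what shortens the argument. The piece that is cut off needs only the trivial bound, and the rest is controlled by the known function $w$, so the level sets of $x\mapsto H(x,x+t]$ never have to be examined. I know the reports of Kimura (2007) and Kakiuchi and Kimura (2011) only from their abstracts, and the comparisons of proofs in this note do not extend to them.

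**Proof of Theorem 3.1.** Theorem 2.2 gives $\mathrm Q(F)\ge\mathrm Q(\hat F)$ throughout the neighborhood, which contains $\hat F$. Since $\hat F$ is the sum of an absolutely continuous measure and $\gamma\Delta_0$, the function $t\mapsto(\hat F\times\hat F)(D_t)$ is continuous on $[0,\infty)$. It is nondecreasing, equals $\gamma^2$ at $0$ and tends to $1$. The two cases follow by comparing $\gamma^2$ with $1/4$. □
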